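# The Worst-Case Order of the Error in Covariance Matrices under Subgaussian Noise with Feedback

Claude

*Autonomous unpublished manuscript*

We estimate the spectral norm of an $m\times n$ matrix $X$ whose entries are drawn one at a time as conditionally subgaussian martingale differences. The position and the scale $\sigma_{ij}$ of each entry may depend on all earlier entries. Suppose that $\sigma_{ij}\le\sigma_*$ and that the rows and columns of $(\sigma_{ij})$ have length at most $\sigma$, where $\sigma\ge\sigma_*$. If the rows are filled in turn and the scales are reset once per row, we prove that $E\|X\|\le C(\sigma+\sigma_*\sqrt{\log(m+n)})$, as for independent entries. Under arbitrary feedback the second term acquires the factor $\sqrt{\log(e\sigma^2/\sigma_*^2)}$. For square matrices and $\sigma\le\sigma_*\sqrt n$, both bounds are attained up to absolute constants. In that range this determines the worst-case order of the mean and the variance of the resulting error in a covariance matrix.

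## 1 Introduction

Let $A\in\mathbf R^{m\times n}$ be a data matrix, put $\mathrm{Co}(A)=(1/m)A^\top A$, and let $X$ be a random matrix of errors. Böttcher and Wenzel [5] bounded the mean and the variance of the spectral norm of

$$\Delta=\mathrm{Co}(A+X)-\mathrm{Co}(A)=\frac1m\left(A^\top X+X^\top A+X^\top X\right)$$

for $X=(z_{ij}\sigma_{ij})$ with i.i.d. variables $z_{ij}$ and given numbers $\sigma_{ij}$. Their question comes from a network protocol of Huang et al. [7]. Column $j$ of $X$ is the error of the $j$th monitor, and its size is governed by the slack granted to this monitor.

In that protocol, however, the slacks are not given in advance. A coordinator computes them from the data received so far, which already contain errors, and sends them back. The numbers $\sigma_{ij}$ therefore depend on the noise, and conditioning on them destroys the independence of the entries. We determine how much such feedback can cost.

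We say that $X$ is generated *with feedback* if there is a filtration $(\mathcal F_t)$ with the following properties. At step $t=1,\dots,mn$, an unused position $e_t$ and a number $\sigma_{e_t}\ge0$ are chosen, both $\mathcal F_{t-1}$-measurable. The entry $x_{e_t}$ is $\mathcal F_t$-measurable, and

$$E\big(\exp(\lambda x_{e_t})\mid\mathcal F_{t-1}\big)\le\exp(\lambda^2\sigma_{e_t}^2/2)\qquad(\lambda\in\mathbf R). \tag{1}$$

For example, $x_{ij}=z_{ij}\sigma_{ij}$ is admissible if $z_{ij}$ is a fresh centered variable of variance one that is Gaussian, uniform, or a random sign. The feedback is *synchronous* if the rows are filled one after another and all numbers $\sigma_{ij}$ of a row are fixed before its first entry is drawn. We assume that there are constants $0<\sigma_*\le\sigma$ such that, almost surely and for all $i$ and $j$,

$$\sigma_{ij}\le\sigma_*,\qquad\sum_k\sigma_{ik}^2\le\sigma^2,\qquad\sum_k\sigma_{kj}^2\le\sigma^2. \tag{2}$$

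We put $N=m+n$ and denote positive absolute constants by $C$ and $c$.

For independent entries, Bandeira and van Handel [3] proved that

$$E\|X\|\le C\big(\sigma+\sigma_*\sqrt{\log N}\big). \tag{3}$$

The later refinements [1], [2], [9] also rest on independence. The matrix martingale method of Oliveira [11] and Tropp [14] permits feedback, but it gives $C\sigma\sqrt{\log N}$. Its intrinsic dimension versions [10] keep this logarithm when the variance is spread evenly over a square matrix.

We show that (3) remains true under synchronous feedback. Under arbitrary feedback it is false, and the correct bound is

$$E\|X\|\le C\Big(\sigma+\sigma_*\sqrt{\log N\,\log(e\sigma^2/\sigma_*^2)}\Big). \tag{4}$$

For $m=n$ and all $\sigma_*\le\sigma\le\sigma_*\sqrt n$, some feedback rule with Gaussian noise attains (4) up to a constant. If the entries are martingale differences bounded by $\sigma_*$ and the $\sigma_{ij}^2$ are their conditional variances, we obtain

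$$E\|X\|\le C\big(\sigma+\sigma_*\sqrt{\log N\,\log\log N}\big)\qquad(N\ge3), \tag{5}$$

and the iterated logarithm is needed even for random signs.

Let $W$ be the expression in parentheses in (3) if the feedback is synchronous, and the one in (4) otherwise. Under (1) and (2) we get

$$E\|\Delta\|\le\frac Cm\big(\|A\|W+W^2\big),\qquad\operatorname{Var}\|\Delta\|\le\frac C{m^2}\big(\|A\|W+W^2\big)^2. \tag{6}$$

For square matrices in the above range, these are the best bounds in terms of $\|A\|$, $\sigma$, $\sigma_*$, and $n$. In contrast to [5], we need subgaussian noise and do not determine the constants. On the other hand, our bounds hold in every dimension.

The proof describes a test vector to a gambler who bets on the entries as they appear. A vector with a short description cannot win much. The difficulty is that the pattern of $X$ is built while the game is running, so a description can refer only to the part built so far. We organize the description by growing clusters and pay $\log N$ for naming a vertex only once for many clusters containing it.

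Several ingredients are classical. Splitting a vector into dyadic levels goes back to Kahn and Szemerédi [6] and Latała [8]. Bilu and Linial [4] exploit the small number of connected supports. Locating a set through a sparse linked sample is an idea of Sapozhenko [13], and Lemma 3.1 is the method of mixtures [12].

## 2 Short Descriptions of Test Vectors

Let $\Lambda\ge256$ be a power of $2$ and put

$$d=\Lambda^{12},\qquad M=2^\Lambda,\qquad B=3\log_2\Lambda,\qquad s_0=\log_2d\le\Lambda.$$

In this section and the next we assume that

$$\sigma_*=1,\qquad\sigma^2=d,\qquad\text{every row and column has at most $M$ nonzero }\sigma_{ij}. \tag{7}$$

The rows and columns are the $N$ *vertices*. An *edge* is a position $e$ with $v_e:=\sigma_e^2>0$. The other entries vanish almost surely, and we disregard them. Let $G_t$ be the graph formed by the edges among $e_1,\dots,e_t$. In the synchronous case we add all edges of the row of $e_t$. In either case $G_t$ increases with $t$ and is $\mathcal F_{t-1}$-measurable. We put $v_{uk}(t)=v_{\{u,k\}}$ if $\{u,k\}$ is among $e_1,\dots,e_t$, and $v_{uk}(t)=0$ otherwise.

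A *test vector* is a vector $\psi\in\mathbf R^N$ of length at most $1$ whose nonzero entries have the form $\psi_u=\pm2^{-l(u)}$ with integers $l(u)$. We call $l(u)$ the *level* of $u$. For the rest of this section we fix a test vector and an outcome of the process. The index $l$ runs through the levels that occur.

Consider an edge with both ends in the support of $\psi$. Its *light end* $j$ is the end of larger level, or the column in case of a tie. The other end $i$ is its *heavy end*. The *level* of the edge is $l(j)$ and its *weight* is $v_e\psi_i^2$. All weights together add up to at most $d$.

Let $\omega_u$ be auxiliary independent variables, uniform on $[0,1]$, with expectation $E_\omega$. Put

$$J_l=\{u:\psi_u\ne0,\ l(u)\le l\},\qquad K_l=\{u\in J_l:\omega_u\le2^{l-l(u)}\Lambda^{-3}\}.$$

Both sets increase with $l$.

A *question* always comes with a probability distribution on its countably many possible answers. The *cost* of an answer is minus the logarithm of its probability.

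Fix $l$ and $1\le b<B$. The following *procedure $b$* is given the set $K_l$ and the values $\varphi_k=2^l\psi_k$ for $k\in K_l$. Initially, the vertices of $K_l$ are *noticed* and no vertex is *found*. At step $t$ the procedure does three things.

(a) For $r=0,\dots,B-1$ in turn, it questions each unnoticed vertex $u$ for which
$$\sum_{k\in K_l}v_{uk}(t)\ge\tau_r:=4^{-b}2^{-r}\Lambda^9$$
holds for the first time. The answers $\pm1$ have probability $4^{-b-r}$ each, and the remaining answer is $0$. After an answer $\pm1$, the vertex is noticed with value $\varphi_u=\pm2^r$. The *true* answer is $\operatorname{sgn}\psi_u$ if $l(u)=l-r$, and $0$ otherwise.

(b) It questions each vertex $u$ for which
$$\sum_{i\text{ noticed}}v_{ui}(t)\varphi_i^2\ge4^{-b}d$$
holds for the first time. The answers $\pm1$ have probability $4^{-b}$ each, and the remaining answer is $0$. After an answer $\varepsilon_u=\pm1$, the vertex is found. The true answer is $\operatorname{sgn}\psi_u$ if $l(u)=l$, and $0$ otherwise.

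(c) It outputs $y_b(e_t)=\varphi_i\varepsilon_j$ if the row $i$ of $e_t$ is noticed and its column $j$ is found. Failing this, it outputs $\varphi_i\varepsilon_j$ if the column $i$ is noticed with $|\varphi_i|>1$ and the row $j$ is found. Otherwise it outputs $0$.

We also put $y_0=0$, and we let $y_B(e)$ be $4^l\psi_i\psi_j$ for edges of level $l$ and $0$ for all others. These two outputs need no questions. Let $g_b=y_b-y_{b-1}$ for $1\le b\le B$.

Suppose the answers are true. For $1\le b<B$ we then have $y_b(e)=y_B(e)$ if the heavy end is noticed and the light end is found at the time of $e$, and $y_b(e)=0$ otherwise. The noticed and found sets increase with $b$. Hence each edge of level $l$ has $g_b(e)\ne0$ for exactly one $b$, which we call its *grade*, and then $g_b(e)=4^l\psi_i\psi_j$. Let $V_b$ be the total weight of the edges of grade $b$, over all levels.

The *skeleton* $U_{l,b}$ is $K_l$ for $b<B$ and $J_l$ for $b=B$. Put $f_{l,b}(u)=\Lambda^2(1+l-l(u))$ on the skeleton and $f_{l,b}(u)=0$ elsewhere. Let $h_{l,b}(u)$ be the total cost of the true answers of $u$ in procedures $b$ and $b-1$. Finally, let

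$$H_b=\sum_l4^{-l}\sum_u\big(h_{l,b}(u)+\Lambda f_{l,b}(u)\big).$$

**Lemma 2.1** *For $1\le b\le B$ we have $E_\omega V_b\le20\cdot4^{-b}d$ and $E_\omega H_b\le C2^b$.*

*Proof.* Let $1\le b<B$. We estimate the weight of the edges that procedure $b$ misses.

Fix a vertex $i$ and a level $l=l(i)+r$. If $r\ge B$, then $i\in K_l$ is always noticed. If $r<B$, list the edges of level $l$ with heavy end $i$ in order of time. Let $j_q$ be the light end of the $q$th of them and $v_q$ its value of $v_e$. The indicators $\chi_q$ of the events $j_q\in K_l$ are independent with mean $\Lambda^{-3}$. If $i$ is unnoticed at the $q$th edge, then the event $A_q=\{\sum_{p<q}v_p\chi_p<\tau_r\}$ occurs. As $\tau_r\ge1$,

$$\sum_qv_q\chi_q\mathbf 1_{A_q}\le\tau_r+1\le2\tau_r.$$

Since $A_q$ is independent of $\chi_q$, we obtain $E_\omega\sum_qv_q\mathbf 1_{A_q}\le2\cdot4^{-b}2^{-r}d$. Multiply by $\psi_i^2$ and sum over $r$ and $i$. The edges with an unnoticed heavy end thus have expected weight at most $4\cdot4^{-b}d$.

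Next consider the edges with light end $j$ at whose time the heavy end is noticed but $j$ is not found. The inequality in (b) fails at the last of them, so their weight is at most $4^{-b}d\,\psi_j^2$. Altogether $E_\omega V_{b+1}\le5\cdot4^{-b}d$. Since $V_1\le d$, the first assertion follows.

For the second, observe that

$$E_\omega\sum_l4^{-l}\sum_{u\in K_l}\Lambda^3(1+l-l(u))\le\sum_u\psi_u^2\sum_{r\ge0}(1+r)2^{-r}\le4. \tag{8}$$

With $J_l$ in place of $K_l$, the left-hand side is at most $2\Lambda^3=2\cdot2^B$. This settles the terms with $f_{l,b}$.

A zero answer costs at most $4\pi$ if each nonzero answer has probability $\pi\le1/4$. For given $r$, part (a) questions at most $d|K_l|/\tau_r$ vertices. Its zero answers therefore cost at most $8\Lambda^3|K_l|$ in total, which is covered by (8).

Part (b) questions $u$ only if $\rho(u):=\sum_iv_{ui}(mn)\psi_i^2\ge4^{-b-l}d$. Since $\sum_u\rho(u)\le d$, its zero answers, weighted with $4^{-l}$, cost at most

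$$4\cdot4^{-b}\sum_u\ \sum_{l:\,4^{-l}\le4^b\rho(u)/d}4^{-l}\le6.$$

Nonzero true answers come only from vertices $u\in J_l$ and cost at most $C(b+l-l(u))$ per vertex. Their weighted sum is at most $Cb$. □

Fix $l$ and $b$, and consider the balls of radius $3$ in $G_t$ around the vertices of $U_{l,b}$. Join two balls if they intersect. The union of a connected class of balls is a *cluster* at time $t$. Clusters at the same time are disjoint, and each is contained in a cluster at every later time.

The *mass* of a cluster $Q$ is $\mu(Q)=\sum_{u\in Q}\psi_u^2\ge4^{-l}$, and its *size* is

$$\min\big(2s_0,\ \lfloor\log_2(4^l\mu(Q))\rfloor\big).$$

An edge *lies in* $Q$ if both its ends do. If $e_t$ lies in a cluster at time $t$, we denote this cluster by $Q(e_t)$ and call its size the size of $e_t$. An edge $e$ is a *first edge* if no earlier edge lying in $Q(e)$ has the same size. The clusters of the first edges of a given size are disjoint.

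Let $R_{l,b}$ be the number of first edges of size $2s_0$. Let $V_{b,s}$ be the weight of the edges of grade $b$ that have size $s$ with respect to their own level and grade. Put $\kappa_0=1$ in the synchronous case and $\kappa_0=s_0$ otherwise.

**Lemma 2.2** (i) *Whatever the answers are, procedures $b$ and $b-1$ are local. Up to time $t$ they question only vertices in clusters. Their questions and outputs in a cluster $Q$ at time $t$ depend only on the edges so far with their numbers $v_e$, on the skeleton data in $Q$, and on the answers given in $Q$. Here the skeleton data are the skeleton vertices, their values $2^l\psi_u$, and their membership in $K_l$. If $g_b(e_t)\ne0$, then $Q(e_t)$ exists and contains all $G_t$-neighbors of both ends of $e_t$.*

(ii) *We have $\sum_bV_{b,s}\le2^{s+1}$ for $s<s_0$, and $\sum_b\sum_{s<s_0}2^{-s}V_{b,s}\le2\kappa_0$.*

(iii) *For every $b$ we have $\sum_l4^{-l}R_{l,b}\le C/d$.*

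*Proof.* (i) Noticed vertices are within distance $1$ of $K_l\subset U_{l,b}$, and questioned vertices are within distance $2$. So every vertex that contributes to the sum in (a) or (b) for $u$ lies in one ball with $u$. Locality follows by induction over the questions. If $g_b(e_t)\ne0$, then one end of $e_t$ is within distance $1$ of a skeleton vertex. The ball around that vertex contains both ends and their neighbors.

(ii) Consider the edges with light end $j$ and size $s<s_0$, of any grade. Their heavy ends are distinct. By (i), they all belong to the cluster of the last of these edges, whose mass is less than $2^{s+1}\psi_j^2$. Since $v_e\le1$, summation over $j$ gives the first inequality. It also gives the second for $\kappa_0=s_0$.

An edge $e=\{i,j\}$ of size $s<s_0$ satisfies

$$2^{-s}v_e\psi_i^2\le2\psi_i^2\psi_j^2/\mu(Q(e)).$$

In the synchronous case, $Q(e)$ contains all neighbors that the row $u$ of $e$ will ever have. The right-hand sides therefore add up to at most $2\psi_u^2$ along this row.

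(iii) A cluster $Q$ with $k$ skeleton vertices has at most $M^4k$ vertices and mass at least $4^{-l}k$. Its vertices of level above $l+3\Lambda$ thus carry at most $M^{-2}\mu(Q)$. If $Q$ has size $2s_0$, its other vertices carry at least $4^{-l}d^2/2$. By disjointness,

$$R_{l,b}\le\sum_{u:\,l(u)\le l+3\Lambda}\min\big(1,\ 2\cdot4^l\psi_u^2/d^2\big).$$

Hence $\sum_l4^{-l}R_{l,b}\le\sum_{r\ge-3\Lambda}\min(4^{-r},2/d^2)\le C\Lambda/d^2$. □

Still keeping $l$ and $b$ fixed, let $s<2s_0$. Call two edges of size $s$ equivalent if their clusters intersect. This is an equivalence relation, because intersecting clusters are nested and a cluster of size $s$ cannot contain two disjoint clusters of size $s$. We call the classes *pieces* of type $(l,b,s)$.

The clusters of a piece $P$ increase from a first one, $Q_P^-$, to a last one, $Q_P^+$. The sets $Q_P^+$ of the pieces of one type are disjoint. If $o\in Q_P^-$, then $P$ consists exactly of the edges $e$ of size $s$ with $o\in Q(e)$.

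The *frame* for $(l,b)$ is the following labeling. A skeleton vertex is labeled with its skeleton data. An edge that is a first edge, or the last edge of a piece, is labeled with these facts and its size. All other labels are blank. The size of $e_t$ is the largest size recorded on a first edge among $e_1,\dots,e_t$ that lies in $Q(e_t)$. So the frame in a cluster determines the sizes of all edges that have appeared in it.

We write $f(Q)$ and $h(Q)$ for the sums of $f_{l,b}$ and $h_{l,b}$ over $Q$.

**Lemma 2.3** *There is a rule for asking questions, independent of $\psi$, $\omega$, $l$, and $b$, with the following property. Given a vertex $o$ and true answers about the frame, it knows at each time $t$ the cluster $Q$ containing $o$, if there is one. It also knows the labels of the vertices of $Q$ and of the edges among $e_1,\dots,e_t$ that lie in $Q$. The total cost up to that time is at most $Cf(Q)$.*

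*Proof.* Ask for the label of every vertex within distance $3$ of $o$ or within distance $6$ of a known skeleton vertex. Continue until there is nothing new to ask. This finds $Q$. Then ask for the labels of the edges among $e_1,\dots,e_t$ that lie in $Q$. No question is ever repeated.

Give the blank answer probability $1-M^{-7}$. Give each of the four vertex labels with value $\pm2^r$ probability $2^{-r-3}M^{-7}$, and let the nonblank edge labels share $M^{-7}$ equally.

Suppose $Q$ has $k\ge1$ skeleton vertices. At most $CM^7k$ questions are asked, so the blank answers cost at most $Ck$. The nonblank vertex labels cost at most $Cf(Q)$. By disjointness, at most $k$ first edges and $k$ last edges of each size lie in $Q$. Their labels cost at most $Cs_0\Lambda k\le Cf(Q)$. □

We refer to this rule as *tracking from $o$*. The same count shows that tracking from several skeleton vertices at once, without repeating questions, costs at most $C\sum_uf_{l,b}(u)$.

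## 3 Test Vector Times Random Matrix

A *gambler* is a measurable deterministic rule of the following kind. Before step $t$ it knows $G_{t'}$, $e_{t'}$, $v_{e_{t'}}$ for $t'\le t$, the entries $x_{e_{t'}}$ for $t'<t$, and all earlier answers. It asks finitely many questions and then chooses a finitely supported probability measure $\nu_t$ on $\mathbf R$, its *bet*. Its capital is multiplied by

$$\zeta_t=\int\exp\big(ax_{e_t}-a^2v_{e_t}/2\big)\,\nu_t(da).$$

To *stake $a$* means to choose the point mass at $a$. Not betting means staking $0$.

**Lemma 3.1** *For each gambler and each $L>0$, the following holds with probability at least $1-e^{-L}$: for every sequence of answers, $\sum_t\log\zeta_t$ is at most $L$ plus the total cost of the answers.*

*Proof.* Sum $e^{-\text{cost}}\zeta_1\cdots\zeta_t$ over all sequences of answers to the questions asked up to step $t$. By (1), this sum is a nonnegative supermartingale starting at $1$. By Markov's inequality its final value, and hence each of its terms, is at most $e^L$ with probability at least $1-e^{-L}$. □

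Note that the answers may be chosen after the entire matrix has been seen.

**Proposition 3.2** *Assume (1), (2), and (7), and let $L\ge\log N$. With probability at least $1-3e^{-L}$,*

$$\|X\|\le C\big(\sqrt d+\sqrt{\kappa_0L}\big).$$

*Proof.* The form $\Sigma(\psi)=\sum_{e=\{i,j\}}\psi_i\psi_jx_e$ is affine in each coordinate. Start with a quarter of a pair of top unit singular vectors. Round each nonzero coordinate up in modulus to a power of $2$, choosing its sign so that $\Sigma$ does not decrease. The result is a test vector with $\|X\|\le16\,\Sigma(\psi)$.

We define three gamblers below. They depend only on $m,n,\Lambda,L,\kappa_0$. Fix an outcome for which the conclusion of Lemma 3.1 holds for all three, and fix $\psi$ and $\omega$. Write $\Sigma(\psi)=\Sigma'+\Sigma''$, where $\Sigma'$ comes from the edges whose size, with respect to their own level and grade, is less than $s_0$.

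*Small clusters.* Put

$$\theta=\sqrt{L/\kappa_0},\qquad w_{b,s}=\min(4^{-b}d,\,2^s),\qquad\beta_{b,s}=\sqrt{2^b/w_{b,s}}+2^{-s}\theta.$$

The first gambler asks for a vertex $o$, at cost $\log N$. It then asks for a finite list of pairs $(b,s)$ with $s<s_0$, repetitions allowed. This costs a constant plus $C\log\Lambda$ per item.

For each item it runs a separate copy of tracking from $o$. The copy replays procedures $b$ and $b-1$ in the current cluster, asking each of their questions only once. This is possible by Lemma 2.2(i) and does not require the knowledge of $l$. The copy stakes $\beta_{b,s}g_b(e)$ on each edge $e$ of size $s$ in its cluster. It shuts down after the edge of size $s$ that is labeled as last. If several copies propose nonzero stakes, the first prevails. A copy that has received inconsistent answers does not bet.

For a piece $P$ of type $(l,b,s)$ with $s<s_0$, let $a_e=\beta_{b,s}g_b(e)$, computed from true answers, and put

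$$Y_P=\sum_{e\in P}\big(a_ex_e-a_e^2v_e/2\big)-C_1\big(h(Q_P^+)+f(Q_P^+)\big),$$

where $C_1$ is a large absolute constant. Given $o$, supply one item for each such piece with $o\in Q_P^-$ and $Y_P>0$, and answer its questions truthfully. By Lemma 2.3, the subtracted term covers the cost of this item. No conflicts arise, because an edge has only one level, grade, and size. Lemma 3.1 therefore gives $\sum_{P:\,o\in Q_P^-}Y_P^+\le CL$.

Multiply by $\psi_o^2$ and sum over $o$. Since $\mu(Q_P^-)\ge2^s4^{-l}$, we get

$$\sum_P2^s4^{-l}Y_P^+\le CL, \tag{9}$$

where the sum is over the pieces of all types with $s<s_0$.

Now solve the definition of $Y_P$ for $\sum_{e\in P}g_b(e)x_e$, multiply by $4^{-l}$, and sum. Note that $4^{-l}g_b(e)^2v_e$ is the weight of $e$ whenever it is nonzero, and recall that the sets $Q_P^+$ of one type are disjoint. Using (9) and $\beta_{b,s}\ge2^{-s}\theta$, we obtain

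$$\Sigma'\le\sum_b\sum_{s<s_0}\Big(\frac{\beta_{b,s}}2V_{b,s}+\frac{C_1H_b}{\beta_{b,s}}\Big)+\frac{CL}\theta.$$

Lemmas 2.1 and 2.2(ii) show that $E_\omega V_{b,s}\le20w_{b,s}$ and that

$$E_\omega\Sigma'\le C\sum_b\sum_{s<s_0}\sqrt{2^bw_{b,s}}+\theta\kappa_0+\frac{CL}\theta\le C\big(\sqrt d+\sqrt{\kappa_0L}\big). \tag{10}$$

In the last step we used $w_{b,s}\le(4^{-b}d)^{2/3}2^{s/3}$.

*Large clusters.* Here it would be too expensive to pay for the answers to the procedures once for each size. We average over them instead. Fix $b$ and put

$$\beta_b=2^b\big(\sqrt{2^b/d}+\sqrt L/d\big).$$

For given $l$, keep the true frame. Attach to every possible question of procedures $b$ and $b-1$ an independent random answer with the prescribed distribution, and let $E'$ be the expectation over these answers. Put $a_t=\beta_bg_b(e_t)$ if $e_t$ has size at least $s_0$, and $a_t=0$ otherwise. Define

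$$\Pi_t=E'\exp\sum_{t'\le t}\big(a_{t'}x_{e_{t'}}-a_{t'}^2v_{e_{t'}}/2\big),\qquad\zeta_l(e_t)=\Pi_t/\Pi_{t-1}.$$

The probability that all questions asked receive their true answers is $\exp(-\sum_uh_{l,b}(u))$. Keeping only this event in $\Pi_{mn}$, we see that the part $\Sigma_b''$ of $\Sigma''$ coming from grade $b$ satisfies

$$\beta_b\Sigma_b''\le\frac{\beta_b^2}2V_b+H_b+\sum_l4^{-l}\sum_e\log\zeta_l(e). \tag{11}$$

By Lemma 2.2(i), both $\Pi_t$ and $\Pi_{t-1}$ factor over the clusters at time $t$. All factors except that of $Q(e_t)$ cancel in the quotient. Thus $\zeta_l(e_t)$ is the return of a bet, namely the law of $a_t$ reweighted by the exponential belonging to the earlier edges in $Q(e_t)$. This bet can be computed from the past and from the frame in $Q(e_t)$, without further questions. Moreover, $\zeta_l(e)=1$ unless $e$ has size at least $s_0$.

The second gambler works like the first, but its items have $s_0\le s<2s_0$. Its copies only track, and on the edges of size $s$ they place the bets just described.

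Fix such an $s$. Since $U_{l,b}$ increases with $l$, so does the cluster of a given edge. Hence $4^l\mu(Q(e))$ grows at least by the factor $4$ from one level to the next, and an edge has size $s$ for at most one $l$. Copies with the same pair $(b,s)$ and different levels are therefore never in conflict. The argument for (9), applied to

$$Y_P=\sum_{e\in P}\log\zeta_l(e)-C_1f(Q_P^+),$$

gives $\sum_P4^{-l}Y_P^+\le C2^{-s}L$. Here the sum is over the pieces of all levels with the given $b$ and $s$. There are at most $\Lambda$ values of $s$, and $2^{s_0}=d$. So the sizes $s_0\le s<2s_0$ contribute at most $C(L/d+H_b)$ to the last term of (11).

The third gambler asks for $b$ and for a list of vertices. It tracks from all of them and places the above bets on the edges of size $2s_0$. For a given $l$ with $R_{l,b}\ge1$, supply one skeleton vertex from the cluster of each first edge of size $2s_0$. The cluster of every edge of that size contains one of these vertices. By Lemma 3.1,

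$$\sum_{e\text{ of size }2s_0}\log\zeta_l(e)\le CLR_{l,b}+C\sum_uf_{l,b}(u).$$

This is trivially true if $R_{l,b}=0$. By Lemma 2.2(iii), these edges also contribute at most $C(L/d+H_b)$ to (11). Consequently,

$$E_\omega\Sigma_b''\le C\Big(\beta_b4^{-b}d+\frac{2^b+L/d}{\beta_b}\Big)\le C\big(2^{-b/2}\sqrt d+2^{-b}\sqrt L\big).$$

Sum over $b$ and add (10). As $\Sigma(\psi)$ does not depend on $\omega$, the proof is complete. □

## 4 The Error under Feedback

We now remove the restriction (7) and arrive at our main theorem. Put $\kappa=1$ for synchronous feedback and $\kappa=\log(e\sigma^2/\sigma_*^2)$ for arbitrary feedback, so that $W=\sigma+\sigma_*\sqrt{\kappa\log N}$.

**Theorem 4.1** *Let $X$ be generated with feedback and satisfy (1) and (2). For every $q\ge\log N$, with probability at least $1-e^{-q}$,*

$$\|X\|\le C\big(\sigma+\sigma_*\sqrt{\kappa q}\big).$$

*In particular, $(E\|X\|^4)^{1/4}\le CW$.*

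*Proof.* We may assume that $\sigma_*=1$. Let $\Lambda\ge256$ be the smallest power of $2$ with $d:=\Lambda^{12}\ge\sigma^2$. Then $d\le C\sigma^2$. Put $\Lambda_k=\Lambda^{2^k}$ and $d_k=\Lambda_k^{12}$, and let $k_*\ge0$ be the first index with $2^{\Lambda_k}\ge N$.

Write $X=X_0+\dots+X_{k_*}$. For $k<k_*$, the matrix $X_k$ keeps the entries with $d/d_{k+1}<\sigma_{ij}^2\le d/d_k$, and $X_{k_*}$ keeps the rest. For $k<k_*$, each row and column contains at most $d_{k+1}=\Lambda_k^{24}\le2^{\Lambda_k}$ such positions. Thus every matrix $\sqrt{d_k/d}\,X_k$ satisfies (7) with the parameter $\Lambda_k$. It is synchronous if $X$ is.

Apply Proposition 3.2 with $L=q+\log(3k_*+3)\le Cq$. Since $d/d_k\le4^{-k}$, we get with probability at least $1-e^{-q}$

$$\|X\|\le C\sum_{k\le k_*}\Big(\sqrt d+\sqrt{(d/d_k)\,2^k\kappa q}\Big)\le C(k_*+1)\sqrt d+C\sqrt{\kappa q}.$$

If $k_*\le5$, this is the assertion. Otherwise $\Lambda^{2^{k_*-1}}<\log_2N\le2q$. Then $d\le(2q)^{3/8}$ and $k_*\le C\log(2q)$, whence $(k_*+1)\sqrt d\le C\sqrt q$. The moment bound follows by integrating the tail. □

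The next result shows that the factor $\kappa$ cannot be reduced.

**Theorem 4.2** *Let $m=n$ and $\sigma_*\le\sigma\le\sigma_*\sqrt n$. For each of the two kinds of feedback there is a rule with conditionally Gaussian entries that satisfies (1), (2), and $E\|X\|\ge cW$. Moreover, for large $n$ there is a feedback rule that puts at most $\log n$ random signs into each row and column, and zeros elsewhere, such that*

$$E\|X\|\ge c\sqrt{\log n\,\log\log n}.$$

*Proof.* Let $\sigma_*=1$. One row with $\lfloor\sigma^2\rfloor$ standard Gaussian entries gives $c\sigma$, and a Gaussian diagonal gives $c\sqrt{\log N}$. This settles the synchronous case. It also settles the general Gaussian case unless $n$ is large and $2\le\sigma^2\le\log^2n$.

We use a tournament with parameters $p,k,\lambda,\pi$. Suppose that for $u=p,2p,\dots,2^{k-1}p$, the sum of $u^2$ fresh entries is at least $\lambda u$ with probability at least $\pi$. Suppose also that

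$$\lfloor n/p\rfloor\ge100\,(6/\pi)^k. \tag{12}$$

Start with $\lfloor n/p\rfloor$ empty diagonal blocks of order $p$. In each of $k$ rounds, group the current blocks into pairs. For a pair $I\times J$ and $I'\times J'$ of order $u$, fill $I'\times J$ with fresh entries. If their sum is at least $\lambda u$, the block $(I\cup I')\times(J\cup J')$ enters the next round. All other blocks drop out. Positions never filled get $\sigma_{ij}=0$. Each row and column receives at most $2^kp$ entries.

If a round starts with $\nu\ge2$ blocks, then by Chebyshev's inequality it yields at least $\pi\nu/6$ blocks, except with probability $12/(\pi\nu)$. By (12), some block survives all rounds with probability at least $1/2$. By induction, the entries of a block of order $u$ that has survived $r$ rounds have sum at least $r\lambda u/2$. Testing with constant vectors on such a block gives $E\|X\|\ge k\lambda/4$.

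For Gaussian entries take

$$p=1,\qquad k=\lfloor\log_2\sigma^2\rfloor,\qquad\lambda^2=\frac{\log n}{4k},\qquad\pi=e^{-\lambda^2}.$$

For large $n$ the number $\lambda$ is large, so this $\pi$ is admissible. Also $(6/\pi)^k=6^kn^{1/4}\le n/100$. We obtain $E\|X\|\ge\frac18\sqrt{k\log n}$.

For signs take $p=\lambda=2^k$. By the central limit theorem there is a $c_0>0$ such that, for every $\nu\ge1$, a sum of $\nu$ signs is at least $\sqrt\nu$ with probability at least $c_0$. Splitting $u^2$ signs into $\lambda^2$ equal groups shows that $\pi=c_0^{\lambda^2}$ is admissible. Then (12) holds if $C_2k4^k\le\log n$ with a suitable constant $C_2\ge1$. For the largest such $k$ we have $2^kp\le\log n$ and $k\lambda\ge c\sqrt{\log n\log\log n}$. □

For bounded entries, the subgaussian scales may be replaced by the true conditional variances.

**Corollary 4.3** *Let $N\ge3$. Instead of (1), assume that $|x_{e_t}|\le\sigma_*$ and that, given $\mathcal F_{t-1}$, the entry $x_{e_t}$ has mean $0$ and variance $\sigma_{e_t}^2$. Then (2) implies (5).*

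*Proof.* Let $\sigma_*=1$. Conditionally on $\mathcal F_{mn}$, draw independent variables $x'_{e_t}$, each with the law of $x_{e_t}$ given $\mathcal F_{t-1}$. By Jensen's inequality, $E\|X\|\le E\|X-X'\|$.

Given the past of both sequences and $\tilde\sigma_{e_t}=|x_{e_t}-x'_{e_t}|\le2$, the difference $x_{e_t}-x'_{e_t}$ is symmetric. So $X-X'$ satisfies (1) with the scales $\tilde\sigma_e$ in an enlarged filtration.

The inequality $e^y\le1+2y$ on $[0,1]$ and successive conditioning give $E\exp(\sum\tilde\sigma_e^2/4)\le e^{\sigma^2}$ for each row and column. Outside an event of probability at most $1/N$, all these sums of squares are therefore at most $\tilde\sigma^2=4\sigma^2+8\log N$. Apply Theorem 4.1 to the process stopped just before this bound would be violated. Since $\|X-X'\|\le N$ always, we get

$$E\|X\|\le C\Big(\tilde\sigma+\sqrt{\log N\,\log(e\tilde\sigma^2)}\Big)+1.$$

Considering the cases $\tilde\sigma\ge\log N$ and $\tilde\sigma<\log N$ separately, we arrive at (5). □

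We finally return to covariance matrices.

**Theorem 4.4** *Under (1) and (2), the bounds (6) hold for every $A\in\mathbf R^{m\times n}$. Conversely, let $m=n\ge2$, $\sigma_*\le\sigma\le\sigma_*\sqrt n$, and $A=aI$ with $a\ge0$. For each of the two kinds of feedback there is a rule satisfying (1) and (2) for which both inequalities in (6) are reversed, with $c$ in place of $C$.*

*Proof.* We have $m\|\Delta\|\le2\|A\|\|X\|+\|X\|^2$, so Theorem 4.1 bounds $E\|\Delta\|^2$. This gives (6).

For the converse, put $n'=\lfloor n/2\rfloor$. Run the rule of Theorem 4.2 in the first $n'$ rows and the last $n'$ columns, with $\sigma$ replaced by $\min(\sigma,\sigma_*\sqrt{n'})$. This changes $W$ at most by a constant factor.

The largest eigenvalue of $X+X^\top$ is now $\|X\|$, and $m\Delta=a(X+X^\top)+X^\top X$ with a positive semidefinite second term. The lower right $n'\times n'$ block of $m\Delta$ has norm $\|X\|^2$. Hence

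$$m\|\Delta\|\ge\max\big(a\|X\|,\|X\|^2\big),$$

and $m\,E\|\Delta\|\ge c(aW+W^2)$.

Now let a fair coin, tossed before the first step, decide whether this rule is used or all $\sigma_{ij}$ are zero. The mean of $\|\Delta\|$ is halved, and its variance is at least the square of the new mean. □
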